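# A two-thirds power law for discrimination in stationary Gaussian noise when the spectral density is bounded but not smooth

Claude

*Autonomous unpublished manuscript*

Two $p$-variate normal populations, at Mahalanobis distance at least a fixed $c>0$, share an unknown stationary covariance, and $n$ observations are available from each. The spectral density is assumed only to lie between $1$ and $K$. When the midpoint of the means and the direction of their difference are known, we show that the minimax regret in the least favourable direction has exact order
$$\min\{1,\ s\log(1+p/s)/n\},\qquad s=K^{2/3},$$
uniformly in $n\ge2$, $p\ge4$ and $K\ge2$. If the bounds are placed on the eigenvalues of the Toeplitz covariance matrix instead, the same formula holds with $s=K$. These are also the minimax rates for estimating the covariance in squared relative operator norm, with the loss truncated at one.

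*Keywords:* Hankel matrix; linear discriminant; minimax regret; spectral density; Toeplitz covariance

## 1. Introduction

Bickel and Levina (2004) considered two ways of classifying with more variables than observations. The first is to ignore dependence, at a cost governed by the condition number of the correlation matrix. The second is to assume stationarity and estimate the autocovariances. Their Theorem 2 shows that the second gives Bayes consistency, at a rate which does not deteriorate with $p$. It requires a spectral density which is smooth and lies between two fixed positive constants.

We ask how much of this is due to stationarity itself. We drop smoothness, let the ratio $K$ of the two constants vary freely, and find the cost of the unknown covariance up to constant factors. The problem behaves as if it had $s\log(1+p/s)$ parameters, where $s=K^{2/3}$.

For an infinite Toeplitz matrix, bounds on the spectral density and bounds on the spectrum are the same assumption. For finite $p$ they turn out to have different statistical consequences, since the second leads to $s=K$.

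The closest earlier work concerns covariance estimation. Cai *et al.* (2013) and Klockmann and Krivobokova (2024) give minimax rates in operator norm for Toeplitz matrices with smooth spectral densities. Without smoothness, Eldar *et al.* (2020) show that $O(\epsilon^{-2}\log p\,\log(p/\epsilon))$ observations give error $\epsilon\|\Sigma\|$. Discrimination calls for relative error, and for a small constant relative error their bound becomes $K^2\log p\,\log(Kp)$. They list relative error in the Loewner order among their open questions. Theorem 2 below answers that question, for fully observed vectors, on both of our classes.

For classification, Cai and Zhang (2019) obtain minimax rates under sparsity, and Dobriban and Wager (2018) study regularized rules when $p/n$ converges. Cheng *et al.* (2026) give local asymptotic minimax bounds for the related problem of adaptive beamforming. We know of no earlier determination of the joint dependence on $n$, $p$ and $K$ in the stationary model.

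Section 2 states the results. Section 3 constructs the example behind the lower bound, and Section 4 gives a rule which attains it. Section 5 is a discussion, and the lemmas are proved in Section 6.

## 2. Model and main results

We observe independent samples of size $n$ from $N_p(\mu_0,\Sigma)$ and $N_p(\mu_1,\Sigma)$. Put $\Delta=\mu_1-\mu_0$ and $\theta=(\mu_0,\mu_1,\Sigma)$. Let $\overline W(\delta,\theta)$ be the probability that a rule $\delta$ misclassifies a new observation $X$, the two classes being equally likely.

Fix $c>0$. For a parameter set $\Gamma$ on which $\Delta^{\mathrm T}\Sigma^{-1}\Delta\ge c^2$, the minimax regret in the sense of Bickel and Levina is
$$R(\Gamma)=\inf_\delta\sup_{\theta\in\Gamma}\overline W(\delta,\theta)-\overline\Phi(c/2).$$
Here $\overline\Phi$ is the standard normal tail, and the infimum is over all rules, linear or not.

For an even function $f$ on $[-\pi,\pi]$, let $T(f)$ be the $p\times p$ matrix with entries $(2\pi)^{-1}\int f(t)e^{\mathrm i(j-k)t}\,dt$. Throughout, $\mathcal C=\mathcal C(K)$ is one of the following classes, with the indicated value of $s$:
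$$\begin{aligned}
\mathcal F(K)&=\{T(f):1\le f\le K\},& s&=K^{2/3},\\
\mathcal E(K)&=\{\Sigma\text{ real symmetric Toeplitz}:I\preceq\Sigma\preceq KI\},& s&=K.
\end{aligned}$$
Up to scale, $\mathcal F(M^2)$ is condition (3.3) of Bickel and Levina. Define
$$D=s\log(1+p/s).$$
This quantity increases with $s$, is at least $\log p$, and is of order $p$ when $s\ge p$.

To isolate the cost of the covariance, for a unit vector $v$ let
$$\Gamma_v=\{\theta:\ \mu_1=-\mu_0=tv\text{ for some }t>0,\ \ \Sigma\in\mathcal C,\ \ \Delta^{\mathrm T}\Sigma^{-1}\Delta\ge c^2\}.$$

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\|E\|_A=\|A^{-1/2}EA^{-1/2}\|$. The coordinate vectors are $e_1,\dots,e_p$. The constants $C$, and those implied by $\lesssim$ and $\asymp$, are absolute, except that in arguments about classification they may depend on $c$.

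**Theorem 1.** *For either class and all $n\ge2$, $p\ge4$, $K\ge2$,*
$$\sup_vR(\Gamma_v)\asymp R(\Gamma_{e_1})\asymp\min\{1,D/n\}.$$

**Theorem 2.** *For either class and all $n\ge2$, $p\ge4$, $K\ge2$,*
$$\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal C}\mathrm E\min\{1,\|\hat\Sigma-\Sigma\|_\Sigma^2\}\asymp\min\{1,D/n\},$$
*where $\hat\Sigma$ is based on $n$ independent $N_p(0,\Sigma)$ vectors.*

**Corollary 1.** *For the same $n,p,K$, let $\Gamma$ consist of all $\theta$ with $\mu_0,\mu_1\in\mathcal B\subset\mathbb R^p$, $\Sigma\in\mathcal C$ and $\Delta^{\mathrm T}\Sigma^{-1}\Delta\ge c^2$.*

(a) *If some estimators satisfy $\mathrm E\|\hat\mu_i-\mu_i\|^2\le r_n$ on $\Gamma$, then $R(\Gamma)\lesssim D/n+r_n$.*

(b) *There is an absolute $C_0$ such that $R(\Gamma)\gtrsim\min\{1,D/n\}$ whenever $\mathcal B\supset\{te_1:|t|\le C_0c\}$.*

**Remark.** Suppose that $p\ge K$. By Theorem 1, Bayes consistency uniformly over $\mathcal F(K)$ and over known directions is possible exactly when $K^{2/3}(\log p)/n\to0$. For the ellipsoids $\mathcal B$ of Bickel and Levina with white noise rate $n^{-\alpha}$, their Lemma 1 allows $r_n\lesssim Kn^{-\alpha}$ in (a), with a constant depending on the ellipsoid.

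We first reduce these statements to two inequalities. Orthonormal contrasts of the training data supply $2(n-1)\ge n$ independent $N_p(0,\Sigma)$ vectors, from which $\hat\Sigma$ can be computed. Consider the rule
$$\mathbf 1\{\hat\Delta^{\mathrm T}\hat\Sigma^{-1}(X-(\hat\mu_0+\hat\mu_1)/2)>0\},$$
defined arbitrarily if $\hat\Sigma$ is singular. Put $\epsilon=\|\hat\Sigma-\Sigma\|_\Sigma$ and $\eta=\sum_i\|\hat\mu_i-\mu_i\|$, and suppose that both are small.

Transform by $\Sigma^{-1/2}$, which does not increase lengths. The normal to the separating hyperplane then makes an angle $\phi\lesssim\epsilon+\eta$ with the difference of the means. The hyperplane passes at a distance $r\le\eta$ from their midpoint. The conditional error is therefore at most
$$\tfrac12\overline\Phi(\tfrac c2\cos\phi+r)+\tfrac12\overline\Phi(\tfrac c2\cos\phi-r).$$
By Taylor's theorem, and trivially when $\epsilon$ or $\eta$ is not small,
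$$\overline W(\delta,\theta)\le\overline\Phi(c/2)+C\,\mathrm E\min\{1,\epsilon^2+\eta^2\}.\tag{2.1}$$

On $\Gamma_v$ the rule $\mathbf 1\{v^{\mathrm T}\hat\Sigma^{-1}X>0\}$ corresponds to $\eta=0$. It thus remains to prove the lower bound for $R(\Gamma_{e_1})$, using means as in Corollary 1(b), and the upper bound in Theorem 2.

## 3. A family of difficult spectral densities

In the example, only $X_1$ carries a signal, and $X_p$ predicts all but a fraction of order $1/s$ of its noise variance. Small covariances at the lags $p-1-k$ then matter a great deal, although such a lag occurs only $k+1$ times in an observation.

Let $d=\lfloor p/2\rfloor-1$. For real $b=(b_0,\dots,b_d)$, let $\Sigma(b)$ be the symmetric Toeplitz matrix with unit diagonal, entry $b_k$ at lag $p-1-k$, and zeros elsewhere. Apart from the ordering of its columns, the corner of this matrix is the Hankel matrix $H(b)=(b_{j+k})_{0\le j,k\le d}$, where $b_k=0$ for $k>d$.

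**Lemma 1.** *For either class there are $m\asymp s$ and $\rho_*\ge1/6$, with $1-\rho_*\asymp1/s$, such that $m\Sigma(b)\in\mathcal C$ whenever $\|H(b)\|\le\rho_*$.*

**Lemma 2.** *Let $b_0=0$ and $b_k=\omega_k/\sqrt{k+s}$ for $1\le k\le d$. Then $\|H(b)\|\le C\sqrt{\log p}$ for all $\omega$ in a set $\mathcal G\subset\{-1,1\}^d$ of cardinality at least $0.9\cdot2^d$.*

**Proof of the lower bound in Theorem 1.** For a small constant $\kappa$ depending on $c$, set
$$\epsilon^2=\frac{\kappa}{\max(n,D)},\qquad\tau^2=\epsilon^2D=\kappa\min\{1,D/n\},\qquad\rho=\rho_*\Big(1-\frac1{2s}\Big).$$
For $\omega\in\mathcal G$, let $\Sigma_\omega=\Sigma(b)$ with $b_0=\rho$ and $b_k=\epsilon\omega_k/\sqrt{k+s}$. Then
$$\sum_{k\ge1}b_k^2\asymp\tau^2/s,\qquad\|H(0,b_1,\dots,b_d)\|\le C\tau.\tag{3.1}$$

*Membership of the class.* Separating the first row and column of $H(b)$ gives
$$\|H(b)\|\le\rho+\frac{\sum_{k\ge1}b_k^2}{\rho-C\tau}\le\rho+\frac{C\tau^2}{s}\le\rho_*$$
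for small $\kappa$. Hence $m\Sigma_\omega\in\mathcal C$.

Write $\Sigma_0=\Sigma(\rho,0,\dots,0)$ and $\Sigma_\omega=\Sigma_0+\sum_{k\ge1}b_kE_k$, where $E_k$ has ones at lag $p-1-k$. Let $\Pi$ project onto the span of $e_1,e_p$. The matrix $\Sigma_0^{-1/2}$ has norm $O(\sqrt s)$ on this span and is the identity on its orthogonal complement. Also $\Pi E_k\Pi=0$, $\|E_k\Pi\|_{\rm HS}^2=2$ and $\|E_k\|_{\rm HS}^2=2(k+1)$. These facts and (3.1) give
$$\|\Sigma_0^{-1/2}E_k\Sigma_0^{-1/2}\|_{\rm HS}^2\lesssim k+s,\qquad\|\Sigma_\omega-\Sigma_0\|_{\Sigma_0}\lesssim\tau.\tag{3.2}$$
In particular, $\sigma_\omega^2:=1/(\Sigma_\omega^{-1})_{11}\asymp1/s$.

Take $\mu_1=-\mu_0=c\sigma_\omega e_1/2$, so that the Bayes risk is exactly $\overline\Phi(c/2)$. Multiplying the observations by $\sqrt m$ puts these parameters in $\Gamma_{e_1}$, with means of length at most $C_0c$. We omit this factor and give $\omega$ the uniform prior on $\mathcal G$.

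*The regression coefficients.* Let $X_-=(X_2,\dots,X_p)^{\mathrm T}$. In both classes it is centred, with a covariance $\Lambda_\omega$ satisfying $\|\Lambda_\omega-I\|\le C\tau$. The regression of $X_1$ on $X_-$ has coefficient vector
$$\beta_\omega=\rho e_p+\Lambda_\omega^{-1}\gamma_\omega,\qquad\gamma_\omega=\sum_{k\ge1}b_k(e_{p-k}-\rho e_{1+k}).$$
Consequently
$$\|\beta_\omega-\rho e_p\|\lesssim\tau/\sqrt s,\qquad\|\beta_\omega-\rho e_p-\gamma_\omega\|\lesssim\tau^2/\sqrt s.\tag{3.3}$$

For the new observation write $X_-=Y+Y'$. Here $Y'\sim N(0,\Lambda_\omega-I/2)$ given $\omega$, and $Y\sim N(0,I/2)$ is independent of $\omega$, $Y'$ and the training data. Let $\mathcal D$ consist of the training data and $Y'$.

Suppose two points of $\mathcal G$ differ in one coordinate. By (3.2), their covariances differ by $O(\epsilon)$ in relative Hilbert–Schmidt norm, and their values of $\sigma_\omega$ have ratio $1+O(\epsilon)$. The covariances of $Y'$ are bounded below by $I/4$ and differ by $O(\epsilon)$ in Hilbert–Schmidt norm. The Kullback–Leibler divergence between the two laws of $\mathcal D$ is thus at most $Cn\epsilon^2\le C\kappa$. For small $\kappa$, their total variation distance is at most $1/2$.

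For each $k$, at least $0.8\cdot2^d$ points of $\mathcal G$ remain in $\mathcal G$ when their $k$th sign is reversed. Any guess of $\omega_k$ from $\mathcal D$ therefore errs with probability at least $0.2$, and so $\mathrm E\operatorname{var}(\omega_k\mid\mathcal D)\ge0.2$. This is Assouad's argument. Coordinate $p-k$ of $\gamma_\omega$ is $b_k$, so (3.1) and (3.3) yield, for small $\kappa$,
$$\mathrm E\|\beta_\omega-\mathrm E(\beta_\omega\mid\mathcal D)\|^2\gtrsim\tau^2/s.\tag{3.4}$$

*Passage to arbitrary rules.* Draw $\omega'$ independently from the posterior given $\mathcal D$. Put $t_\omega=\beta_\omega^{\mathrm T}X_-$ and $\xi=\sqrt s\,(t_\omega-t_{\omega'})$. Averaging over $Y$ and using (3.4) gives $\mathrm E\xi^2\gtrsim\tau^2$. The triples $(\omega,\mathcal D,Y)$ and $(\omega',\mathcal D,Y)$ have the same law, so (3.3) gives $\mathrm E\xi^4\lesssim\tau^4$.

Given $(\mathcal D,Y)$, a rule is a function $\delta(x)$ of $X_1=x$ alone. Given also $\omega$, the two class densities $f_\pm$ of $X_1$ are normal, with means $t_\omega\pm c\sigma_\omega/2$ and variance $\sigma_\omega^2$. The conditional excess error is
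$$L_\omega=\tfrac12\int|f_+(x)-f_-(x)|\,|\delta(x)-\mathbf 1\{x>t_\omega\}|\,dx.$$

If $\sqrt s\,|x-t_\omega|\le1$, then $|f_+(x)-f_-(x)|\gtrsim s|x-t_\omega|$. The Bayes rules for $\omega$ and $\omega'$ disagree between $t_\omega$ and $t_{\omega'}$. Integrating over the middle half of that interval gives
$$L_\omega+L_{\omega'}\gtrsim\xi^2\mathbf 1\{|\xi|\le1\}\ge\xi^2-\xi^4.$$
Hence $2\mathrm EL_\omega\gtrsim\mathrm E\xi^2-\mathrm E\xi^4\gtrsim\tau^2$ for small $\kappa$. This also proves Corollary 1(b). □

## 4. A rule which attains the bound

We fit a member of $\mathcal C$ to the sample covariance by minimum distance. The distance is adapted to a preliminary estimate $A$.

**Proposition 1.** *Let $A$ be a positive multiple of a member of $\mathcal C$. There is a seminorm $[\,\cdot\,]_A$ on $p\times p$ matrices with the following properties.*

(a) *$\|E\|_A\le[E]_A$ for every real symmetric Toeplitz $E$.*

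(b) *If $S$ is the sample second-moment matrix of $n\ge D$ independent $N_p(0,\Sigma)$ vectors and $\Sigma\preceq4A$, then $\mathrm E[S-\Sigma]_A^2\lesssim D/n$.*

The preliminary estimate comes from a chain of decreasing ridge terms, a device used for spectral sparsification by Kapralov *et al.* (2017).

**Proof of the upper bound in Theorem 2.** We may assume that $n/D$ exceeds a large constant. If $s>p$, take $\hat\Sigma=S$ and use the standard bound
$$\mathrm E\|S-\Sigma\|_\Sigma^2\lesssim p/n+(p/n)^2.\tag{4.1}$$

Suppose then that $s\le p$. Let $i_0=\lceil\log_2K\rceil$ and $\lambda_i=2^i-1$. For $T\in\mathcal C(K)$ and $0\le i\le i_0$,
$$2^{-i}(T+\lambda_iI)\in\mathcal C(4K2^{-i}),\qquad T+\lambda_{i+1}I\preceq2(T+\lambda_iI).$$
The value of $s$ for the class $\mathcal C(4K2^{-i})$ is at most $4s2^{-2i/3}$. Since $s\le p$, its value $D_i$ of $D$ satisfies $D_i\lesssim2^{-i/2}D$. Form disjoint subsamples of sizes $n_i=\lfloor n2^{-i/4}/7\rfloor\ge D_i$, with second-moment matrices $S_i$.

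Start from $\hat T_{i_0+1}=I$. For $i=i_0,\dots,0$, put
$$A_i=\hat T_{i+1}+\lambda_iI,\qquad\hat T_i\in\arg\min_{T\in\mathcal C(K)}[T-S_i]_{A_i},$$
and let $\hat\Sigma=\hat T_0$. Questions of measurability can be avoided by minimizing over a sufficiently fine finite net, because the seminorms constructed below are bounded by a multiple of $\|\cdot\|_A$ depending only on $p$.

Let $\epsilon_i=\|\hat T_i-\Sigma\|_{\Sigma+\lambda_iI}$, so that $\epsilon_{i_0+1}\le1/2$. If $\epsilon_{i+1}\le1/2$, then $\Sigma\preceq4A_i$ and $A_i\preceq3(\Sigma+\lambda_iI)$. Part (a) of the proposition then gives
$$\epsilon_i\le3[\hat T_i-\Sigma]_{A_i}\le6[S_i-\Sigma]_{A_i}.$$
As $S_i$ is independent of $A_i$, part (b) gives
$$\mathrm E\,\epsilon_i^2\mathbf 1\{\epsilon_{i+1}\le1/2\}\lesssim D_i/n_i\lesssim2^{-i/4}D/n.$$
By Markov's inequality, the probability that some $\epsilon_i$ exceeds $1/2$ is $O(D/n)$. The case $i=0$ of the last display now yields $\mathrm E\min(1,\epsilon_0^2)\lesssim D/n$. □

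We turn to the seminorm, first for $A=T(f)\in\mathcal F(K)$. The coordinates come from Szegő quadrature (Jones *et al.* 1989), and (4.3) below expresses the small displacement rank of Toeplitz matrices (Kailath *et al.* 1979). The multiscale expansion follows the idea of Beylkin *et al.* (1991), with a weighted version of the wavelets of Alpert (1993).

*Coordinates.* Identify $\mathbb C^p$ with the polynomials of degree less than $p$, normed by
$$\|w\|_f^2=w^*Aw=\frac1{2\pi}\int|w(e^{\mathrm it})|^2f(t)\,dt.$$
Multiplication by $z$ is an isometry on the polynomials of degree less than $p-1$. It extends to a unitary operator, for which the constant $1$ is cyclic. By the spectral theorem there are distinct *nodes* $x_i=e^{\mathrm it_i}$, with $t_1<\dots<t_p<t_1+2\pi$, and weights $q_i>0$ such that
$$\|w\|_f^2=\sum_iq_i|w(x_i)|^2.\tag{4.2}$$

Let $\Omega(z)=\prod_i(z-x_i)$. For suitable $a_i>0$, the polynomials $\ell_i(z)=a_i\Omega(z)/(z-x_i)$ form an orthonormal basis. Let $W$ have their coefficient vectors as columns, and write $\tilde X=W^*XW$ for any matrix $X$. Then $\|\tilde X\|=\|X\|_A$.

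Put $a=(a_i)$ and $U=\operatorname{diag}(x_i)$. The polynomial $\sum u_i\ell_i$ has degree less than $p-1$ exactly when $u\perp a$, and multiplication by $z$ then sends $u$ to $Uu$. For Toeplitz $E$, it follows that $v^*(U^*\tilde EU-\tilde E)u=0$ whenever $u,v\perp a$. Thus $(\tilde EU-U\tilde E)u$ is a multiple of $Ua$. For $|z|\ne1$ and $u\perp a$, this says that
$$\tilde Eu-(U-z)^{-1}\tilde E(U-z)u\in\operatorname{span}\{(U-z)^{-1}Ua\}.\tag{4.3}$$

*Cells.* A cell is a set of consecutive indices, and its hull is the smallest interval containing the corresponding $t_i$. Level $0$ has the single cell $\{1,\dots,p\}$. Put $h_j=2^{-j}$, and call a cell of level $j$ *active* if its hull is longer than $\pi h_j$. To obtain level $j+1$, cut every active cell at the midpoint of its hull and retain the other cells.

Hulls at level $j$ have length at most $2\pi h_j$. The set $\mathcal A_j$ of active cells has at most $2^{j+1}$ members, and there are $p-1$ active cells in all. Every cell except the initial one lies in the half-hull from which it arose. At level $j$ these half-hulls have disjoint interiors and length at least $\pi h_j$. Therefore
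$$\text{an arc of length }h_j\text{ meets }O(1)\text{ cells of level }j.\tag{4.4}$$

**Lemma 3.** *If $d$ is the arc length between two neighbouring nodes, then $K^{-1/2}\le pd\le C\log K$.*

It follows that all cells are singletons at some level $L\lesssim\log(Kp)$.

Let $P_j$ be the orthogonal projection onto the vectors which, on each cell of level $j$, are a linear combination of $a$ and $U^*a$. These projections increase to $P_L=I$, and
$$Q_j:=P_{j+1}-P_j=\sum_{J\in\mathcal A_j}Q_J.$$
Here $Q_J$ is a projection of rank at most two, supported on $J$, whose range is orthogonal to $a$.

For $J\in\mathcal A_j$ choose one of its nodes, $x_J$, and put
$$z_J=(1+h_j)x_J,\qquad g_J(x)=\frac{h_j}{x-z_J},\qquad k_J=(U-z_J)^{-1}Ua.$$
We also write $g_J$ for the diagonal matrix $g_J(U)$, and $\pi_J$ for the orthogonal projection onto $k_J$. On the unit circle $|g_J|\le1$ and, using (4.4),
$$|g_J(x)|\asymp\frac{h_j}{h_j+|x-x_J|},\qquad\sum_{J\in\mathcal A_j}|g_J(x)|^2\lesssim1,\qquad\|P_{j+1}g_J\|_{\rm HS}\lesssim1.\tag{4.5}$$

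The exponent $2/3$ enters through the next lemma.

**Lemma 4.** *With $s=K^{2/3}$,*
$$\Big\|\sum_{J\in\mathcal A_j}\pi_J\Big\|\lesssim\begin{cases}\min(2^j,s),&2^j\le p,\\1+s(p2^{-j})^{2/3},&2^j>p.\end{cases}$$

**Lemma 5.** *The matrix $M=\sum_Jg_J^{-1}Q_J$, summed over all active cells, satisfies $\|M\|\lesssim1$.*

In the last two lemmas, $S$ is a sample second-moment matrix as in Proposition 1, $\Sigma\preceq16A$, $n\ge\log p$, and $Z=\tilde S-\tilde\Sigma$.

**Lemma 6.** *For fixed matrices with $\|B_J\|_{\rm HS}\lesssim1$ and $\|M'\|\lesssim1$,*
$$\mathrm E\Big\|\sum_JB_JZM'Q_J\Big\|^2\lesssim\frac1n\Big(\log p+\mathrm E\Big\|\sum_JB_J\tilde SB_J^*\Big\|\Big).$$

**Lemma 7.** *For every $j<L$, $\ \mathrm E\big\|\sum_{J\in\mathcal A_j}P_{j+1}g_J\tilde Sg_J^*P_{j+1}\big\|\lesssim1$.*

**Proof of Proposition 1.** By scaling, take $A\in\mathcal C$. We first reduce $\mathcal E(K)$ to $\mathcal F(CK^{3/2})$.

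If $A\in\mathcal E(K)$, the Carathéodory–Toeplitz theorem gives a symmetric positive measure $\varsigma$ on the circle with $w^*(A-I)w=\int|w|^2d\varsigma$. Testing with Dirichlet kernels shows that arcs of length $1/p$ have mass $O(K/p)$. Let $A'$ be the matrix whose quadratic form is the average of that of $A$ at $w_t(z)=w(e^{\mathrm it}z)$, over $|t|\le1/(2p\sqrt K)$. This averaging smooths $\varsigma$ to a density of size $O(K^{3/2})$, so $A'\in\mathcal F(CK^{3/2})$. Moreover,
$$\|A^{1/2}(w_t-w)\|\le\sqrt K\,p|t|\,\|w\|\le\tfrac12\|A^{1/2}w\|,$$
whence $A/4\preceq A'\preceq9A/4$. We may take $[\,\cdot\,]_A=\frac94[\,\cdot\,]_{A'}$.

It is thus enough to treat $A\in\mathcal F(K)$, assuming $\Sigma\preceq16A$, $n\ge\log p$ and $n\gtrsim D$. If $s>p$, use $\|\cdot\|_A$ itself and (4.1). Otherwise let $\bar P_j=(P_j+P_{j+1})/2$ and define
$$\mathcal R(X)=\sum_{j<L}\sum_{J\in\mathcal A_j}\bar P_j\{\pi_JXQ_J+(I-\pi_J)g_JXMQ_J\},$$
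$$[X]_A=\|P_0\tilde XP_0\|+2\|\mathcal R(\tilde X)\|.$$

If $E$ is Toeplitz, (4.3) shows that the expression in braces at $X=\tilde E$ equals $\tilde EQ_J$. For symmetric $E$, telescoping gives
$$\tilde E=P_0\tilde EP_0+\sum_j(\bar P_j\tilde EQ_j+Q_j\tilde E\bar P_j)=P_0\tilde EP_0+\mathcal R(\tilde E)+\mathcal R(\tilde E)^*.$$
This proves (a).

For (b), $\mathrm E\|P_0ZP_0\|^2\lesssim1/n$ because $P_0$ has rank two. By Lemma 5 and (4.5), $\mathcal R(Z)$ is a signed sum of three expressions covered by Lemma 6, with
$$B_J=\bar P_j\pi_J,\qquad B_J=\bar P_j\pi_Jg_J,\qquad B_J=\bar P_jg_J.$$
In the first two cases $B_J\tilde SB_J^*=(v_J^*\tilde Sv_J)\bar P_j\pi_J\bar P_j$ for some fixed $v_J$ with $\|v_J\|\le1$. By (6.7) below, $\mathrm E\max_Jv_J^*\tilde Sv_J\lesssim1$. Lemma 4 then gives
$$\mathrm E\Big\|\sum_JB_J\tilde SB_J^*\Big\|\lesssim\sum_{2^j\le p}\min(2^j,s)+s+L\lesssim D,$$
where we used $s\le p$ and $L\lesssim\log p$. In the third case Lemma 7 bounds the same expectation by $CL\lesssim D$. Lemma 6 completes the proof. □

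## 5. Discussion

Bickel and Levina suggested that the structure in their stationary model acts as a kind of sparsity. The rate in Theorem 1 has the form familiar from regression with $s$ non-zero coefficients, although nothing here is assumed to vanish. The role of $s$ is played by a power of the dynamic range of the noise.

Two common idealizations hide this cost. If $\Sigma$ is circulant, the independence rule in the Fourier basis has regret $O(1/n)$ for a known direction, whatever $p$ and $K$ may be. If an entire infinite sequence is observed, ergodicity identifies the covariance exactly. The cost comes from the ends of a finite record.

The example also marks the scope of the lower bound. Its signal is at one end of the record, and its correlation at lag $p-1$ is bounded away from zero. For large $p$, any fixed smoothness bound excludes it. We have not determined the regret for other individual directions, or the joint dependence on $K$ and a smoothness constant. The corresponding exponent for random fields, which would be relevant to textures, also remains open.

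## 6. Proofs of the lemmas

**Proof of Lemma 1.** The eigenvalues of $\Sigma(b)$ lie within $\|H(b)\|$ of $1$. For $\mathcal E(K)$, take $m=(K+1)/2$ and $\rho_*=(K-1)/(K+1)$.

For $\mathcal F(K)$, let $\eta=K^{-1/3}$ and $F(t)=1+(K-1)\mathbf 1\{|t|\le\eta\}$. Its Fourier coefficients $F_l$ satisfy
$$F_0=1+(K-1)\eta/\pi\asymp K^{2/3},\qquad F_1=(K-1)(\sin\eta)/\pi,\qquad1\le F_0-F_1\le1+\frac1{6\pi}.$$
Take $m=F_0$ and $\rho_*=F_1/F_0$. Since $F_0\ge5/4$ and $F_1\ge0.89(F_0-1)$, we have $\rho_*\ge1/6$.

Nehari's (1957) theorem states that the defining sequence of a Hankel matrix of norm at most one is the sequence $\hat\phi(-k)$, $k\ge0$, of some function $\phi$ on the circle with $|\phi|\le1$. Apply it to $H(b)/\rho_*$ and put $\psi=z^{p-1}\phi$. Then $\psi$ is an analytic map of the unit disc into itself, and
$$\psi(z)=\rho_*^{-1}\sum_{k=0}^db_kz^{p-1-k}+O(z^p),\qquad\psi(z)^2=O(z^p).$$
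The Poisson extension of $F$, composed with $\psi$, is the harmonic function
$$F_0+2\operatorname{Re}\sum_{l\ge1}F_l\psi(z)^l,$$
with values in $[1,K]$. Its boundary function has Fourier coefficient $m$ at $0$, $mb_k$ at $p-1-k$, and zero at the other positive indices below $p$. These are real, so the even part $f$ of the boundary function satisfies $T(f)=m\Sigma(b)$. □

**Proof of Lemma 2.** Bonsall's (1984) theorem, with the constant of Treil (2012), states that
$$\|H(b)\|\le2\sqrt e\sup_{|z|<1}\|H(b)v_z\|,\qquad v_z=(1-|z|^2)^{1/2}(1,z,\dots,z^d)^{\mathrm T}.$$
The map $z\mapsto v_z$ is Hölder of order $1/2$, with a constant polynomial in $p$. Its range therefore has a $1/8$-net of size $p^C$, and $\|H(b)\|$ is at most a constant times the maximum of $\|H(b)v\|$ over this net.

For $\|v\|\le1$ and independent uniform signs,
$$\mathrm E\|H(b)v\|^2\le\sum_{k=1}^d(k+s)^{-1}\le\log p.$$
The function $\omega\mapsto\|H(b)v\|$ is convex. It is also $1$-Lipschitz, because $\|H(b)\|_{\rm HS}^2=\sum_k\omega_k^2(k+1)/(k+s)$. Such a function exceeds its mean by $t$ with probability at most $e^{-t^2/8}$ (Boucheron *et al.* 2013, Theorem 6.10). A union bound over the net finishes the proof. □

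**Proof of Lemma 3.** Differentiation has norm at most $p\sqrt K$ with respect to $\|\cdot\|_f$. For $i\ne k$, the coefficient of $\ell_i$ in $\ell_k'$ is
$$\frac{\ell_k'(x_i)}{\ell_i(x_i)}=\frac{a_k}{a_i(x_i-x_k)}.$$
Ordering the pair so that $a_k\ge a_i$ gives $|x_i-x_k|\ge1/(p\sqrt K)$.

Now let an open arc of length $d$, centred at $x_0$, contain no node. Put $m=\lceil4\pi/d\rceil$, $r=\lfloor p/m\rfloor$ and $w(z)=m^{-1}\sum_{l=0}^{m-1}(z/x_0)^l$. Then $w(x_0)=1$, and $|w|\le1/2$ at every node. If $r\ge1$, Cauchy–Schwarz and (4.2) give
$$\frac1{rm}\le\|w^r\|^2\le\|w^r\|_f^2\le4^{1-r}\|w\|_f^2\le\frac{4^{1-r}K}{m}.$$
Thus $r\lesssim\log K$, and $pd\lesssim r+1\lesssim\log K$. □

**Proof of Lemma 4.** The bound $2^{j+1}$ follows by counting cells. For the other bounds, write $h=h_j$ and define
$$d\nu=|\Omega(e^{\mathrm it})|^2f(t)\frac{dt}{2\pi},\qquad G_u(z)=\sum_i\frac{a_iu_i}{z-x_i}.$$
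Orthonormality of the $\ell_i$ gives
$$\int|G_u|^2d\nu=\|u\|^2,\qquad a_i^{-2}=\int|x-x_i|^{-2}d\nu.\tag{6.1}$$

Let $\zeta=1/\bar z_J$. Then $k_J^*u=\zeta G_u(\zeta)$, and
$$\frac{G_u(\zeta)-G_u(x)}{x-\zeta}=G_{(\zeta-U)^{-1}u}(x).$$
On the circle $|x-z_J|=(1+h)|x-\zeta|$, so (6.1) gives $\int|g_J|^2|G_u-G_u(\zeta)|^2d\nu=\|g_Ju\|^2$. By (4.5),
$$\sum_{J\in\mathcal A_j}|k_J^*u|^2\int|g_J|^2d\nu\le2\sum_{J\in\mathcal A_j}\Big(\|g_Ju\|^2+\int|g_JG_u|^2d\nu\Big)\lesssim\|u\|^2.$$
It is therefore enough to show that
$$\|k_J\|^{-2}\lesssim s_j\int|g_J|^2d\nu,\tag{6.2}$$
where $s_j=s$ if $ph\ge1$, and $s_j=1+(Kph)^{2/3}$ if $ph<1$.

Let $\varphi(t)=\prod_i2\sin((t-t_i)/2)$, so that $|\varphi(t)|=|\Omega(e^{\mathrm it})|$. Distances between angles will be taken on the circle. The frequencies of $\varphi$ lie in $[-p/2,p/2]$. Hence $\varphi$ is reproduced by convolution with $p\chi(p\,\cdot)$ for a fixed Schwartz function $\chi$. Differentiating, applying Cauchy–Schwarz and using $f\ge1$, we obtain
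$$|\varphi^{(r)}(t)|^2\lesssim p^{2r+1}\int\frac{d\nu(y)}{(1+p|t-y|)^2},\qquad r=1,2.\tag{6.3}$$

*The case $ph<1$.* Let $x_J=x_i$, so that $\|k_J\|^{-2}\le h^2/a_i^2$. Split the second integral in (6.1) at $|t-t_i|=h/\lambda$, where $\lambda\ge1$. Since $\varphi(t_i)=0$ and $f\le K$,
$$\frac{h^2}{a_i^2}\lesssim\lambda^2\int|g_J|^2d\nu+\frac{Kh^3}\lambda\sup_{|t-t_i|\le h}\varphi'(t)^2\lesssim\Big(\lambda^2+\frac{Kph}\lambda\Big)\int|g_J|^2d\nu.$$
The last step uses (6.3) and $(1+p|y-t_i|)^{-2}\lesssim(ph)^{-2}|g_J(e^{\mathrm iy})|^2$. Taking $\lambda=\max\{1,(Kph)^{1/3}\}$ proves (6.2).

*The case $ph\ge1$.* Consider a gap $e=(t_i,t_{i+1})$ in the hull of $J$, of length $d_e$. Write
$$\varphi(t)=\sin\frac{t-t_i}2\,\sin\frac{t-t_{i+1}}2\;\psi(t).$$
The function $\log|\psi|$ is concave on the closed gap, so it attains its minimum at an endpoint $t_e$. Let $a_e$ be the corresponding entry of $a$. On the middle half of the gap,
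$$|\varphi|\gtrsim d_e^2|\psi(t_e)|\gtrsim d_e|\varphi'(t_e)|.$$
Therefore
$$d_e^3\varphi'(t_e)^2\lesssim\nu(e).\tag{6.4}$$

Put $\lambda=K^{1/3}$ and $r_e(y)=d_e/|y-t_e|$. Split the second integral in (6.1) at distance $d_e/\lambda$ from $t_e$, and use Taylor's theorem on the inner part:
$$\frac{d_e^2}{a_e^2}\lesssim\int\min(\lambda^2,r_e^2)\,d\nu+\frac K\lambda d_e^3\varphi'(t_e)^2+\frac K{\lambda^3}d_e^5\sup_{|t-t_e|\le d_e}\varphi''(t)^2.$$
By (6.3), (6.4) and $pd_e\lesssim\log K$,
$$\frac{d_e^2}{a_e^2}\lesssim\int w_e\,d\nu,\qquad w_e=\min(\lambda^2,r_e^2)+\lambda^2\mathbf 1_e+(\log K)^5\min(1,r_e^2).\tag{6.5}$$

We claim that, for every $y$ and every $b\ge1$,
$$\sum_e\min(b^2,r_e(y)^2)\lesssim b^2\Big(1+\frac{\log K}{\log(1+b)}\Big).\tag{6.6}$$
Let $d_-$ and $d_+$ be the shortest and longest gap lengths on the circle. Set aside the $O(1)$ gaps which contain $y$ or its antipode, or neighbour a gap which does. They contribute $O(b^2)$.

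On each side of $y$, the remaining gaps occupy disjoint intervals of distances $(\delta_e,\delta_e+d_e)$, with $\delta_e\ge d_-$ and $r_e\le d_e/\delta_e$. Those with $\delta_e\ge d_+$ satisfy $\sum r_e^2\le d_+\sum d_e/\delta_e^2\lesssim1$. For those with $\delta_e<d_+$, telescoping and Lemma 3 give
$$\sum\log(1+r_e)\le2\log(2d_+/d_-)\lesssim\log K.$$
Since $\min(b^2,r^2)\le b^2\log(1+r)/\log(1+b)$, (6.6) follows.

Use (6.6) with $b=\lambda$ and with $b=1$. Summing over the gaps of $J$ gives $\sum_ew_e\lesssim\lambda^2+(\log K)^6\lesssim s$ everywhere. At distance $\delta\ge h$ from the hull, we also have $\sum_ew_e\lesssim(\log K)^5h^2/\delta^2$, because $\sum_ed_e\le2\pi h$. Thus $\sum_ew_e\lesssim s|g_J|^2$.

Finally, $\sum_ed_e>\pi h$, and each node is chosen as $t_e$ at most twice. By Cauchy–Schwarz and (6.5),
$$\|k_J\|^{-2}\lesssim\frac{h^2}{\sum_{i\in J}a_i^2}\lesssim\sum_e\frac{d_e^2}{a_e^2}\lesssim s\int|g_J|^2d\nu.$$
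This proves (6.2). □

**Proof of Lemma 5.** Identify $u$ with the function $\phi(i)=u_i/a_i$ in $L^2(\sigma)$, where $\sigma\{i\}=a_i^2$, and put $y(i)=\bar x_i$. Then $P_j$ projects onto the functions which are affine in $y$ on each cell. Let $b_j=(y-\bar z_J)/h_j$ on each $J\in\mathcal A_j$, and $b_j=0$ elsewhere. We have
$$\|M^*\phi\|^2=\sum_j\|Q_j(b_j\phi)\|^2,\qquad\phi=P_j\phi+\sum_{k\ge j}Q_k\phi.$$

The function $b_j$ is bounded, and its oscillation on a cell of level $k>j$ is $O(2^{j-k})$. Multiplication by a function constant on those cells preserves the range of $Q_k$, which $Q_j$ annihilates. Hence
$$\|Q_j(b_jQ_k\phi)\|\lesssim2^{j-k}\|Q_k\phi\|,\qquad k\ge j.$$
By Young's inequality, these terms contribute $O(\|\phi\|^2)$.

On $J\in\mathcal A_j$, let $y_J$ be the $\sigma$-mean of $y$ and let $\beta_J$ be the slope of $P_j\phi$. Since $Q_J$ annihilates affine functions,
$$\|Q_J(b_jP_j\phi)\|^2\le\alpha_J|\beta_J|^2,\qquad\alpha_J=h_j^{-2}\int_J|y-y_J|^4d\sigma.$$
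It remains to bound $\sum_J\alpha_J|\beta_J|^2$.

Each active cell $I$ is cut in two, and so carries one normalized Haar function. In terms of Haar coefficients,
$$V_J:=\int_J|y-y_J|^2d\sigma=\sum_{I\subseteq J}|\hat y_I|^2,\qquad\beta_J=V_J^{-1}\sum_{I\subseteq J}\hat\phi_I\overline{\hat y_I}.$$
Thus $\beta_J$ is the average of $\hat\phi_I/\hat y_I$ over $\{I:I\subseteq J\}$, with weights $|\hat y_I|^2$. Terms of weight zero are omitted.

The dyadic Carleson embedding theorem for an arbitrary measure (see Nazarov *et al.* 2003) applies to these nested sets. It states that if $\sum_{I\subseteq J}\alpha_I\le CV_J$ for every $J$, then
$$\sum_J\alpha_J|\beta_J|^2\le4C\sum_I|\hat\phi_I|^2\le4C\|\phi\|^2.$$
To check the hypothesis, let $y^\dagger(i)=\max_{i\in I\subseteq J}|y(i)-y_I|$. On a cell $I$ of level $k$ we also have $|y-y_I|\le2\pi h_k$. Summing geometric series and then using Doob's inequality,
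$$\sum_{I\subseteq J}\alpha_I\le\int_J\sum_kh_k^{-2}\min(y^\dagger,2\pi h_k)^4\,d\sigma\lesssim\int_J(y^\dagger)^2d\sigma\lesssim V_J.\qquad\square$$

For the remaining proofs write $\tilde S=n^{-1}\Lambda GG^{\mathrm T}\Lambda^*$. Here $G$ is a real standard Gaussian $p\times n$ matrix, and $\Lambda=W^*\Sigma^{1/2}$ has norm at most $4$. If $\|B\|_{\rm HS}\le1$, Bernstein's inequality for Gaussian quadratic forms gives
$$P\{|\operatorname{tr}(BZ)|>C(\sqrt{t/n}+t/n)\}\le4e^{-t}.$$
Since $n\ge\log p$, for any fixed collection of at most $p^2$ such matrices,
$$\mathrm E\max_B|\operatorname{tr}(BZ)|\lesssim1.\tag{6.7}$$

**Proof of Lemma 6.** Let $G',G''$ be independent copies of $G$. For any seminorm $[\,\cdot\,]$ on complex matrices, Jensen's inequality and a rotation of $(G,G')$ give
$$\mathrm E[GG^{\mathrm T}-nI]^2\le\mathrm E[GG^{\mathrm T}-G'G'^{\mathrm T}]^2=\mathrm E[GG'^{\mathrm T}+G'G^{\mathrm T}]^2\le4\mathrm E[G(G'+\mathrm iG'')^{\mathrm T}]^2.$$

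Collect orthonormal bases of the ranges of the $Q_J$ as the columns of a matrix $\Psi$. Write $B_l=B_J$ if column $l$ belongs to $J$. The rows of $(G'+\mathrm iG'')^{\mathrm T}\Lambda^*M'\Psi$ are independent circular Gaussian vectors with covariance at most $CI$. By adding an independent Gaussian matrix and using Jensen's inequality again, we may replace this matrix by a constant multiple of a standard complex Gaussian matrix, with columns $\xi_l$.

The expectation in the lemma is therefore at most
$$C\,\mathrm E\Big\|\sum_l\eta_l\eta_l^*\Big\|,\qquad\eta_l=n^{-1}B_l\Lambda G\xi_l.$$
Given $G$, the $\eta_l$ are independent centred Gaussian vectors with covariances $C_l=n^{-1}B_l\tilde SB_l^*$.

Let $1/t=8\max_l\operatorname{tr}C_l$. The inequality $e^{t\eta\eta^*}\preceq I+te^{t\|\eta\|^2}\eta\eta^*$ and Cauchy–Schwarz give $\mathrm E(e^{t\eta_l\eta_l^*}\mid G)\preceq I+CtC_l$. For independent Hermitian matrices $Y_l$, Tropp (2015, Theorem 3.6.1) shows that
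$$\mathrm E\lambda_{\max}\Big(\sum_lY_l\Big)\le t^{-1}\log\operatorname{tr}\exp\Big(\sum_l\log\mathrm Ee^{tY_l}\Big).$$
Hence
$$\mathrm E\Big(\Big\|\sum_l\eta_l\eta_l^*\Big\|\ \Big|\ G\Big)\lesssim(\log p)\max_l\operatorname{tr}C_l+\Big\|\sum_lC_l\Big\|.$$
By (6.7) applied to the matrices $B_l^*B_l$, we have $\mathrm E\max_l\operatorname{tr}C_l\lesssim1/n$. Each $J$ supplies at most two columns, so $\sum_lC_l\preceq2n^{-1}\sum_JB_J\tilde SB_J^*$. Taking expectations proves the lemma. □

**Proof of Lemma 7.** Put $h=h_j$ and $q=(1+h/2)^{-2}$. For vectors $v,y$, the function
$$v^*(U-z)^{-1}y=-\sum_{l\ge0}z^{-l-1}v^*U^ly$$
is analytic for $|z|>1$. By (4.4), the discs of radius $h/2$ about the $z_J$, $J\in\mathcal A_j$, have bounded overlap. The mean value inequality on these discs, followed by Parseval's identity, gives
$$\sum_{J\in\mathcal A_j}|v^*g_Jy|^2\lesssim h\sum_{l\ge0}q^l|v^*U^ly|^2.$$
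Adding the terms with negative $l$ and averaging over the sample, we obtain
$$\sum_{J\in\mathcal A_j}g_J\tilde Sg_J^*\preceq C\mathcal K(\tilde S),\qquad\mathcal K(X)=h\sum_{l\in\mathbb Z}q^{|l|}U^lXU^{-l}.$$

Since $h\sum_lq^{|l|}\lesssim1$, we have $\|\mathcal K(\tilde\Sigma)\|\lesssim1$. By the formula for the Poisson kernel, $\mathcal K$ multiplies entry $(i,k)$ by a number of modulus at most $C(1+|x_i-x_k|/h)^{-2}$.

Choose an orthonormal basis of the range of $P_{j+1}$ in which each vector is supported on one cell of level $j+1$. Each cell carries at most two vectors. If basis vectors $v,v'$ belong to cells at distance $\delta$, then $v^*\mathcal K(Z)v'=\operatorname{tr}(BZ)$ with $\|B\|_{\rm HS}\lesssim(1+\delta/h)^{-2}$. By (4.4), these bounds have bounded row and column sums. The row-sum bound for the operator norm and (6.7) give $\mathrm E\|P_{j+1}\mathcal K(Z)P_{j+1}\|\lesssim1$, which completes the proof. □
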